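# Bayesian distributionally robust variational inequalities: sample complexity and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian distributionally robust variational inequality (DRVI) of Ma, Chen and Chen, the data follow a mixture of $n$ known components, and the ambiguity set is an $\ell_\infty$ ball of radius $r$ around the unknown weights, intersected with the simplex. We ask how many observations are needed to solve it. For $r=0$ the answer does not depend on $n$. For fixed $r>0$ we show, under a mild condition, that solving the DRVI is as hard as estimating every weight, up to a logarithmic factor. For Gaussian components on a grid and $r\ge1/n$, there is a sharp threshold at $n^{(1+o(1))n}$ observations. Below it, no method beats ignoring the ambiguity by more than a constant factor. For components with disjoint supports, we determine the minimax error up to absolute constants, jointly in the sample size, radius, number of components and dimension. At $r=1/n$ the sample complexity is $n/\log n$, whereas the plug-in ambiguity set needs $n$ observations and the Bayesian one needs $n^2\log n$. The optimal rate is attained by a convex ambiguity set that keeps a coverage guarantee.

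**Keywords:** distributional robustness; variational inequality; finite mixture; minimax rate; moment matching

## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with normal cone $\mathcal N_{\mathcal X}$, and let $\xi\in\Xi$ have law $P$. The stochastic variational inequality (SVI) is the inclusion $0\in\mathbb E_P[\Phi(x,\xi)]+\mathcal N_{\mathcal X}(x)$. In its distributionally robust version [2], $P$ is replaced by a member of an ambiguity set that maximizes the expectation of a loss $\varphi$ at the solution.

Building on [3, 4], Ma, Chen and Chen [1] place the ambiguity on mixture weights. The components $Q_1,\dots,Q_n$ are known, $\Theta$ is the probability simplex, and
$$P_\theta:=\sum_j\theta_jQ_j,\qquad \Theta(\theta,r):=\{p\in\Theta:\|p-\theta\|_\infty\le r\}.$$
For the true weights $\theta^c$ and a prescribed radius $r$, their Bayesian DRVI is
$$0\in\mathbb E_{P_p}[\Phi(x,\xi)]+\mathcal N_{\mathcal X}(x),\qquad p\in\operatorname*{arg\,max}_{p'\in\Theta(\theta^c,r)}\mathbb E_{P_{p'}}[\varphi(x,\xi)].\tag{$\mathrm B^c$}$$
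Given $N$ independent observations from $P_{\theta^c}$, they solve the same problem over $\Theta(\hat\theta_N,r+\hat\delta_N)$. Here $\hat\theta_N$ is the maximum likelihood estimate and $\hat\delta_N$ is a posterior confidence radius. They prove consistency, and error bounds in terms of growth functions.

This method begins by learning every weight. The SVI needs no such step, since a sample average estimates $\mathbb E_{P_{\theta^c}}[\Phi]$ even when the weights are not identifiable. **Must the weights be learned in order to solve $(\mathrm B^c)$, and how many observations does solving it take?**

We measure error by a residual that vanishes exactly on solutions, and write $R_N$ for its minimax expected value. Our answers are the following.

- **Arbitrary components.** Suppose that each component can be told apart from two others. For fixed $r$, the risk $R_N$ then agrees with the minimax $\ell_\infty$ error for the weights, up to constants and a factor $\sqrt{\log n}$ (Theorem 1).

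- **Gaussian components.** Take unit variances and equally spaced means in $[-1,1]$. If $N\le n^{\gamma n}$ with $\gamma<1$ and $n$ is large, then $R_N\ge c(1-\gamma)^2\min\{1,nr\}$. Ignoring the ambiguity costs only $O(\min\{1,nr\})$. If $N\ge n^{\gamma n}$ with $\gamma>1$, then $R_N$ is superexponentially small (Theorem 2).

- **Separated components.** For disjoint supports and $s=\min\{n,\lfloor1/r\rfloor\}$, Theorem 3 gives, with absolute constants,
$$R_N\asymp\rho_N:=\min\Big\{1,\sqrt{\tfrac{\min\{d,s\}}N}\Big\}+s\,\min\Big\{r,\sqrt{\tfrac{r}{N\log(e+s/d)}}\Big\}.\tag{1.1}$$
For $r=1/n$ and fixed $d$, the DRVI can therefore be solved before most components have been observed even once.

The upper bounds assume neither monotonicity nor a growth condition. The lower bounds hold already for robust linear programs. They cover every estimator, and so every choice of prior, data-driven radius and regularization parameter.

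We know of no earlier lower bound for $(\mathrm B^c)$. Duchi and Namkoong [5] obtained minimax rates for Cressie–Read divergence balls, where the size of the support plays no role. Exponential lower bounds for learning the parameters of Gaussian mixtures go back to Moitra and Valiant [6]. Such bounds do not by themselves apply to decisions, as the SVI shows. Theorem 2 concerns the decision and identifies the constant in the exponent.

The closest work to Theorem 3 is on estimating the $\ell_1$ distance to a known distribution. Valiant and Valiant [7] found the scale $n/\log n$ for that problem. Jiao, Han and Weissman [8] found its minimax rate under conditions linking $N$ and $n$. A DRVI requires a whole family of nonsmooth functionals to be estimated at once. This changes $\log n$ to $\log(e+s/d)$, and (1.1) needs no condition linking the parameters. We use the method of approximation and moment matching from [9, 10], the Hermite and Poisson expansions surveyed in [11], and the modulus of continuity of [12, 13].

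Section 2 defines the risk and reduces it to the estimation of a support function. Sections 3 and 4 treat overlapping and separated components. Section 5 compares three data-driven ambiguity sets.

## 2 Model setup and background

Throughout, $n\ge4$, $0<r\le1/4$ and $s:=\min\{n,\lfloor1/r\rfloor\}$. Thus $s\ge4$ and
$$\tfrac34\min\{1,nr\}\le sr\le\min\{1,nr\}.$$
The letters $c,C$ denote positive absolute constants, and TV is total variation distance. The following example shows where the difficulty comes from.

**Example 1.** Let $Q_1=Q_2$ be the point mass at $0$, and $Q_3=Q_4$ the point mass at $1$. The weights $(r,r,0,1-2r)$ and $(2r,0,0,1-2r)$ generate the same data. The worst-case probability of $\{\xi=1\}$ is $1$ for the first vector and $1-r$ for the second, because no mass can be removed from a component of weight zero.

### 2.1 Residual and minimax risk

**Assumption 1.** The nonempty compact convex set $\mathcal X$ lies in the unit ball of some norm on $\mathbb R^d$. The maps $\varphi$ and $\Phi$ are measurable in $\xi$. For every $\xi$, they are bounded by $1$ and $1$-Lipschitz in $x$, with $\Phi$ measured in the dual norm.

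**Definition 1.** Let $\nu(x,\theta):=\max_{p\in\Theta(\theta,r)}\mathbb E_{P_p}[\varphi(x,\xi)]$. The *residual* of $x\in\mathcal X$ is
$$G(x,\theta):=\min_{p\in\Theta(\theta,r)}\Big\{\max_{y\in\mathcal X}\langle\mathbb E_{P_p}[\Phi(x,\xi)],x-y\rangle+\nu(x,\theta)-\mathbb E_{P_p}[\varphi(x,\xi)]\Big\}.$$
For given components, $r$ and $d$, the *minimax risk* is
$$R_N:=\sup_{(\mathcal X,\Phi,\varphi)}\ \inf_{\hat x}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\,G(\hat x,\theta).$$
The first supremum is over instances satisfying Assumption 1. The estimator $\hat x$ knows the instance, may be randomized, and sees $N$ independent observations from $P_\theta$.

The residual adds the variational inequality gap to the suboptimality of $p$. It therefore vanishes exactly at the $x$-solutions of $(\mathrm B^c)$ with $\theta^c=\theta$. Such solutions exist by [1, Proposition 1].

Let $\sigma_{\theta,r}(w):=\max_{p\in\Theta(\theta,r)}p^\top w$, and define
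$$w_j(x,y):=\mathbb E_{Q_j}[\varphi(x,\xi)+\langle\Phi(x,\xi),y-x\rangle],\qquad S_\theta(x,y):=\sigma_{\theta,r}(w(x,y)).$$
The integrand is bounded by $3$ and is $5$-Lipschitz in $(x,y)$ for the maximum of the two norms. Since $p^\top w(x,y)$ is affine in $p$ and in $y$, the minimax theorem gives
$$G(x,\theta)=S_\theta(x,x)-\min_{y\in\mathcal X}S_\theta(x,y).\tag{2.1}$$
If $\varphi$ is convex in $x$ and $\Phi=\nabla_x\varphi$, it follows that $G(x,\theta)\ge\nu(x,\theta)-\min_y\nu(y,\theta)$. Equality holds when $\varphi$ is affine in $x$.

### 2.2 The support function of the ambiguity set

Formula (2.2) below is the dual form behind the mean–CVaR representation in [1, Theorem 2]. Write $\|v\|_{(s)}$ for the sum of the $s$ largest numbers $|v_j|$, so that $\|v\|_{(s)}\le\min\{s\|v\|_\infty,\sqrt s\|v\|_2\}$.

**Lemma 1.** *For $\theta\in\Theta$ and $w\in[-3,3]^n$,*
$$\sigma_{\theta,r}(w)=\theta^\top w+\min_t\sum_j\big[r(w_j-t)^++\min\{\theta_j,r\}(t-w_j)^+\big].\tag{2.2}$$
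*Every minimizer $t^*$ lies in $[\min_jw_j,\max_jw_j]$ and satisfies*
$$r\,\#\{j:w_j>t^*\}\le\sum_{j:\,w_j\le t^*}\min\{\theta_j,r\}.\tag{2.3}$$
*Moreover, for $\theta'\in\Theta$ and $\delta\ge0$,*
$$|\sigma_{\theta',r+\delta}(w)-\sigma_{\theta,r}(w)|\le12\big(\|\theta'-\theta\|_{(s)}+s\delta\big).\tag{2.4}$$

*Proof.* Write $p=\theta+v$, where $-\min\{\theta_j,r\}\le v_j\le r$ and $\sum_jv_j=0$. Dualizing the equality gives (2.2), for any positive radius. The objective is strictly decreasing below $\min_jw_j$ and strictly increasing above $\max_jw_j$. Its right derivative at $t^*$ is nonnegative, which is (2.3).

Including the term $\theta^\top w$, the objective equals
$$t+\sum_j\big[(\theta_j+r)(w_j-t)^+-(\theta_j-r)^+(t-w_j)^+\big].$$
Keep $t=t^*$ and replace $(\theta,r)$ by $(\theta',r+\delta)$. The $j$th term can increase only if $w_j>t^*$ or $\theta_j>r$, and then by at most $6(|\theta_j'-\theta_j|+\delta)$. Each of these two index sets has at most $s$ elements, the first by (2.3). This proves one direction of (2.4). For the other, use $\sigma_{\theta',r+\delta}\ge\sigma_{\theta',r}$ and exchange $\theta$ and $\theta'$. ∎

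By (2.1) and (2.4), the risk of an estimator is continuous in $\theta$. Restricting $\theta^c$ to the relative interior of $\Theta$, as in [1], thus leaves $R_N$ unchanged.

**Lemma 2.** *Fix an instance, and let $\|\cdot\|_\infty$ also denote the supremum norm on $\mathcal X^2$.*

*(i) Let $A\subseteq\Theta$ be nonempty, compact and convex, and put $S_A(x,y):=\max_{p\in A}p^\top w(x,y)$. Every $x$-solution of the DRVI with ambiguity set $A$ satisfies $G(x,\theta)\le2\|S_A-S_\theta\|_\infty$.*

*(ii) Let $\hat S$ be continuous on $\mathcal X^2$. Every minimizer $\hat x$ of $\hat S(x,x)-\min_y\hat S(x,y)$ satisfies $G(\hat x,\theta)\le4\|\hat S-S_\theta\|_\infty$.*

*Proof.* Identity (2.1) holds equally for the set $A$, whose residual vanishes at $x$. This gives (i). In (ii), the minimized function is uniformly within $2\|\hat S-S_\theta\|_\infty$ of $G(\cdot,\theta)$, whose minimum is zero. ∎

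We also need a standard maximal inequality.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be independent random functions on a subset of a ball of radius $3$ in a $k$-dimensional normed space. Suppose that $Y_i$ is bounded by $B_i$ and $B_i$-Lipschitz. Then*
$$\mathbb E\sup_z\Big|\sum_i\big(Y_i(z)-\mathbb EY_i(z)\big)\Big|\le C\Big(k\sum_i\mathbb EB_i^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the $Y_i$. The resulting Rademacher process is sub-Gaussian for the metric $(\sum_iB_i^2)^{1/2}\|z-z'\|$. The index set has covering numbers at most $(C/u)^k$ at scale $u\le6$. Dudley's bound [14, Corollary 2.2.8] and Jensen's inequality finish the proof. ∎

**Proposition 1.** *For any components, $R_N\le C(\sqrt{d/N}+\min\{1,nr\})$, and this also holds for $r=0$. If it is known that $\min_j\theta_j\ge r$, then expected residual $C\sqrt{d/N}$ is attainable.*

*Proof.* Let $\bar S(x,y)$ be the sample average of $\varphi(x,\xi)+\langle\Phi(x,\xi),y-x\rangle$. By Lemma 3,
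$$\mathbb E\|\bar S-\theta^\top w\|_\infty\le C\sqrt{d/N}.\tag{2.5}$$
Also $0\le S_\theta-\theta^\top w\le6\min\{1,nr\}$. Lemma 2(ii) with $\hat S=\bar S$ gives the first claim. If $\min_j\theta_j\ge r$, the minimum in (2.2) does not depend on $\theta$, and we add it to $\bar S$. ∎

The first estimator in this proof is the sample average solution of the SVI, which ignores the ambiguity. The second claim shows that any further cost comes from the truncation of the ball by the simplex.

## 3 Overlapping components

Let $q_j$ be the density of $Q_j$ with respect to a common measure. For $\theta\pm v\in\Theta$, the Fisher information in direction $v$ is
$$I_\theta(v):=\int\frac{(\sum_jv_jq_j)^2}{\sum_j\theta_jq_j}=\chi^2(P_{\theta\pm v}\,\|\,P_\theta).$$

### 3.1 Solving the DRVI and estimating the weights

A perturbation that is invisible in the data can still change the solution, if it moves a weight across the kink of $\min\{\cdot,r\}$.

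**Lemma 4.** *Let $\theta\pm v\in\Theta$ and $I_\theta(v)\le1/N$. Let $b:\Xi\to[0,1]$ be measurable, put $w_j=\mathbb E_{Q_j}b$, and let $t^*$ be a minimizer in (2.2). Then*
$$R_N\ge\frac\Lambda{24},\qquad\Lambda:=\sum_{j:\,\theta_j=r}|v_j|\,(t^*-w_j)^+.$$

*Proof.* The second difference
$$\min\{\theta_j+v_j,r\}+\min\{\theta_j-v_j,r\}-2\min\{\theta_j,r\}$$
is always nonpositive, and equals $-|v_j|$ when $\theta_j=r$. Inserting $t^*$ in (2.2) for $\theta\pm v$ therefore gives
$$\sigma_{\theta+v,r}(w)+\sigma_{\theta-v,r}(w)\le2\sigma_{\theta,r}(w)-\Lambda.$$
Hence $\sigma_{\theta',r}(w)\le\sigma_{\theta,r}(w)-\Lambda/2$ for one of $\theta'=\theta\pm v$. Let $\tau$ be the midpoint of these two values.

Take $\mathcal X=[0,1]$, embedded in $\mathbb R^d$, with $\varphi(x,\xi)=x(b(\xi)-\tau)$ and $\Phi=\nabla_x\varphi$. Then $G(x,\theta)\ge x\Lambda/4$ and $G(x,\theta')\ge(1-x)\Lambda/4$. Furthermore,
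$$\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le\tfrac12\sqrt{(1+1/N)^N-1}<\tfrac23.\tag{3.1}$$
Thus $\mathbb E_\theta\hat x+\mathbb E_{\theta'}(1-\hat x)\ge1/3$ for every estimator, and the two risks sum to at least $\Lambda/12$. ∎

Define the minimax error for the weights, and the corresponding modulus of continuity, by
$$E_N:=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\tilde\theta-\theta\|_\infty,\qquad\omega_N:=\sup\{\|v\|_\infty:\theta\pm v\in\Theta,\ I_\theta(v)\le1/N\}.$$
The infimum is over estimators with values in $\Theta$.

**Assumption 2.** There is $\Delta>0$ with the following property. For every $j$, some measurable $b:\Xi\to[0,1]$ satisfies $\mathbb E_{Q_i}b\ge\mathbb E_{Q_j}b+\Delta$ for at least two indices $i$.

This allows many of the components to be nearly or exactly equal.

**Theorem 1.** *For any components and any $N,d\ge1$,*
$$R_N\le24\,sE_N\le Cs\sqrt{\log n}\;\omega_N.$$
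*Under Assumption 2, also $R_N\ge\Delta r\,\omega_N/24$. In particular,*
$$\frac{c\Delta r}{\sqrt{\log n}}\,E_N\le R_N\le\frac{24}r\,E_N.$$

*Proof.* *Lower bound.* Let $(\theta,v)$ be feasible for $\omega_N$, with $|v_j|=\|v\|_\infty>0$. Take $b$ from Assumption 2 for this $j$. Relabel so that $w_1,w_2$ are the two largest of the numbers $w_i=\mathbb E_{Q_i}b$, with $w_1\ge w_2$. Then $j\ge3$ and $w_2\ge w_j+\Delta$. With $e_i$ the unit vectors, put
$$\theta^\circ:=r\theta+r(1-\theta_j)e_j+(1-2r+r\theta_j)e_1.$$
We have $\theta^\circ\in\Theta$, $\theta^\circ_j=r$ and $\theta^\circ\ge r\theta$. Hence $\theta^\circ\pm rv\in\Theta$ and $I_{\theta^\circ}(rv)\le rI_\theta(v)\le1/N$.

Since $\theta_j>0$, we have $\sum_{i\ge3}\theta_i^\circ\le2r-r\theta_j<2r$. By (2.3), a minimizer for $\theta^\circ$ must then satisfy $t^*\ge w_2$. Lemma 4 gives $R_N\ge r|v_j|\Delta/24$.

*Upper bound.* The inequality $R_N\le24sE_N$ follows from (2.4) and Lemma 2(i). To bound $E_N$, we use [13, Theorem 1]. In our setting it states that $\theta_j$ can be estimated from $m$ observations with root mean square error, uniformly over $\Theta$, at most
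$$\sup\{\theta'_j-\theta_j:\theta,\theta'\in\Theta,\ \chi^2(P_{\theta'}\|P_\theta)\le1/m\}.$$
Its regularity conditions hold with the class of bounded measurable functions. Passing to the midpoint $(\theta+\theta')/2$ and the direction $(\theta'-\theta)/2$ shows that this supremum is at most $2\omega_m$.

Let $k=\lceil\log_2n\rceil\ge2$. If $N<k$, take $\theta=(e_1+e_2)/2$ and $v=(e_1-e_2)/(2\sqrt N)$. This gives $\sqrt k\,\omega_N\ge1/2$, while $E_N\le1$.

If $N\ge k$, form $k$ batches of size $m=\lfloor N/k\rfloor$ and take coordinatewise medians of the batch estimates. For $u\ge4$, Chebyshev's inequality shows that some median errs by more than $2u\omega_m$ with probability at most $n2^ku^{-k}\le16/u^2$. The expected largest error is thus at most $16\omega_m$. Projection onto $\Theta$ in $\ell_\infty$ at most doubles it. Finally, rescaling $v$ gives $\omega_m\le\sqrt{N/m}\,\omega_N\le\sqrt{2k}\,\omega_N$. ∎

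**Remark 1.** One index would not suffice in Assumption 2. If $Q_1=\dots=Q_{n-1}\ne Q_n$, the weights are not identifiable. Yet the set $\{P_p:p\in\Theta(\theta,r)\}$ depends only on the identifiable weight $\theta_n$.

### 3.2 A sharp threshold for Gaussian components

Let $Q_j$ be normal with variance $1$ and mean $\mu_j=-1+2(j-1)/(n-1)$. To apply Lemma 4 we need a perturbation with almost $n$ vanishing moments that keeps a fixed share of its mass at one point. Ordinary finite differences spread over about $\sqrt n$ points. We use instead a divided difference on a grid with a sparse progression removed. Dual polynomials in the theory of approximate degree are built in a related way [15].

**Lemma 5.** *For integers $L\ge2$ and $M\ge1$, there is a sequence $u$ supported on $\{-M,\dots,M\}$ such that $u_0=1$, $\|u\|_1\le CL$, and $\sum_ju_j\pi(j)=0$ for every polynomial $\pi$ of degree less than $2M(1-1/L)$.*

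*Proof.* Let $A=\{1,\dots,M\}\setminus\{2L,3L,\dots\}$ and $\Pi(z)=z\prod_{i\in A}(1-z^2/i^2)$. Put $u_j=1/\Pi'(j)$ at the $2|A|+1$ zeros of $\Pi$, and $u_j=0$ elsewhere. Then $u_0=1$. As a multiple of a divided difference, $u$ annihilates polynomials of degree less than $2|A|$, and $|A|\ge M(1-1/L)$.

Euler's product gives $\sin(\pi z)/\pi=\Pi(z)H(z)T(z)$, where
$$H(z)=\prod_{k\ge2}\Big(1-\frac{z^2}{k^2L^2}\Big)=\frac{\sin(\pi z/L)}{(\pi z/L)(1-z^2/L^2)}$$
and $T$ is a product of factors $1-z^2/i^2$ with $i>M$. Differentiating at a zero $j$ of $\Pi$ yields $|\Pi'(j)H(j)T(j)|=1$. Since $|T(j)|\le1$,
$$|u_j|\le|H(j)|\le C(1+|j|/L)^{-3}.$$
Summing over $j$ proves the lemma. ∎

**Theorem 2.** *For these Gaussian components, the following hold for all $d\ge1$ and $r\in(0,1/4]$.*

*(i) If $0<\gamma<1$, $n\ge n_0(\gamma)$ and $N\le n^{\gamma n}$, then $R_N\ge c(1-\gamma)^2\min\{1,nr\}$.*

*(ii) For all $n$ and $N$, we have $R_N\le C\,12^n\sqrt{n!/N}$. In particular, $R_N\to0$ as $n\to\infty$ if $N\ge n^{\gamma n}$ for a fixed $\gamma>1$.*

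*Proof.* (i) *The perturbation.* Set
$$L=\Big\lceil\frac8{1-\gamma}\Big\rceil,\qquad m=\max\{1,\lfloor s/L\rfloor\},\qquad M=\Big\lfloor\frac{n-2-m}2\Big\rfloor,$$
and let $J=\{M+2,\dots,M+m+1\}$. For $n\ge L$ we have $s/(2L)\le m\le n/L$ and $mr\le1/4$. With $u$ from Lemma 5 and signs $\epsilon_i$, define
$$v_j:=\frac r{\|u\|_1}\sum_{i\in J}\epsilon_iu_{j-i}.$$
This vector is supported on $\{2,\dots,n-1\}$ and sums to zero. It satisfies $\|v\|_\infty\le r$ and $\|v\|_1\le mr$. For independent uniform signs and $j\in J$, we have $\mathbb E[\epsilon_jv_j]=r/\|u\|_1$. We can therefore fix the signs so that
$$\sum_{j\in J}|v_j|\ge\frac{mr}{\|u\|_1}\ge\frac{c\,sr}{L^2}.\tag{3.2}$$
Put $\theta_j=r$ on $J$, and $\theta_j=|v_j|$ for the other indices $1<j<n$. This uses mass at most $2mr\le1/2$. Divide the rest equally between $\theta_1$ and $\theta_n$. Then $\theta\pm v\in\Theta$.

*Its information.* Let $f_0$ be the standard normal density and $\mathrm{He}_k$ the monic Hermite polynomials. Recall that
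$$q_j=f_0\sum_k\frac{\mu_j^k\,\mathrm{He}_k}{k!},\qquad\int\mathrm{He}_k\mathrm{He}_l\,f_0=k!\,\mathbf 1\{k=l\}.$$
Since $\theta_1=\theta_n\ge1/4$, the density of $P_\theta$ is at least $\frac12e^{-1/2}f_0(\xi)\cosh\xi\ge f_0(\xi)/4$.

The moments $a_k:=\sum_jv_j\mu_j^k$ satisfy $|a_k|\le1/4$, and they vanish for $k<D:=\lceil2M(1-1/L)\rceil$. Hence
$$I_\theta(v)\le4\sum_{k\ge D}\frac{a_k^2}{k!}\le\frac1{D!}.$$
For large $n$ we have $D\ge n(1-2/L)-3\ge n(1+\gamma)/2$, and then $D!\ge n^{\gamma n}\ge N$.

*Its effect on the solution.* Take $b=\mathbf 1\{\xi>0\}$, so that $w_j$ increases with $j$. Since $\sum_j\min\{\theta_j,r\}\le(2m+2)r$, inequality (2.3) gives $t^*\ge w_{n-2m-2}$. For $n\ge32$, the index $n-2m-2$ exceeds every index in $J$ by at least $n/2-5m/2-2\ge n/8$. The corresponding means differ by at least $1/4$, so $t^*-w_j\ge f_0(1)/4$ on $J$. Lemma 4 and (3.2) now prove (i).

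(ii) Let $(\theta,v)$ be feasible for $\omega_N$, and define $a_k$ as above. Then $a_k=\int\mathrm{He}_k\sum_jv_jq_j$. Also
$$\mathbb E_{Q_j}\mathrm{He}_k^2=\sum_{i=0}^k\binom ki^2\mu_j^{2(k-i)}\,i!\le4^kk!.$$
By the Cauchy–Schwarz inequality, $|a_k|\le2^k\sqrt{k!/N}$.

Let $\ell_j$ be the Lagrange polynomial of degree $n-1$ with $\ell_j(\mu_i)=\mathbf 1\{i=j\}$. The absolute values of its coefficients sum to at most
$$\frac{2^{n-1}}{(2/(n-1))^{n-1}(j-1)!\,(n-j)!}\le(2e)^{n-1}.$$
Since $v_j=\sum_iv_i\ell_j(\mu_i)$, we obtain $\omega_N\le(4e)^n\sqrt{n!/N}$. Theorem 1 and the inequality $4e<12$ give (ii). ∎

**Remark 2.** The hard instance in (i) is a choice between two actions, determined by the worst-case probability of $\{\xi>0\}$. The same proof therefore gives the lower bound for estimating, at the single point $0$, the lower distribution function envelope of the true ambiguity set. Envelopes of this kind are used in [1, Section 2.2].

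## 4 Separated components

We now assume that $\Xi$ has a measurable partition $\Xi_1,\dots,\Xi_n$ with $Q_j(\Xi_j)=1$. This includes data that carry component labels. Let $\hat\theta_N$ be the vector of observed frequencies, and put $\ell:=\log(e+s/d)$. Theorem 1 leaves the dependence on $r$ open, and we now determine it.

### 4.1 A debiased estimator

By (2.2), the main task is to estimate $\min\{\theta_j,r\}$ with small bias. The classical Poisson representation of the noncentral $\chi^2$ law converts a count exactly into a folded Gaussian observation. We can then use Fourier deconvolution, in the spirit of [9], with one formula for all counts.

**Lemma 6.** *For $a>0$ and $T\ge1$ there is a function $\psi$ on the nonnegative integers such that, for every $\lambda\ge0$ and $X\sim\mathrm{Poi}(\lambda)$,*
$$|\mathbb E\psi(X)-\min\{\lambda,a\}|\le\frac{C\min\{\lambda,a\}}{T\sqrt a},\qquad\operatorname{Var}\psi(X)\le Ce^{T^2}\min\{\lambda,a\}.$$

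*Proof.* Fix a smooth even function $\chi$ supported on $[-1,1]$ with $\chi(0)=1$. Let $\kappa$ and $\tilde\kappa$ be the even Schwartz functions with Fourier transforms $\chi(t/T)$ and $\chi(t/T)e^{t^2/4}$. Then $\int\kappa=1$, and $\kappa$ is the convolution of $\tilde\kappa$ with the normal density of variance $1/2$. Integration by parts gives
$$|\kappa(u)|\le\frac{CT}{(1+T|u|)^3},\qquad|\tilde\kappa(u)|\le\frac A{1+u^2},\qquad A:=Ce^{T^2/2}.\tag{4.1}$$

Put $h=\sqrt a$, $f(u)=\min\{u^2,a\}$, $f_T=f*\kappa$ and $\tilde f=f*\tilde\kappa$. Let $\Gamma_k$ be a gamma variable with shape $k+1/2$ and scale $1$, and define
$$\psi(k):=\mathbb E\tilde f(\sqrt{\Gamma_k})-f_T(0).$$
The variable $2\Gamma_X$ is noncentral $\chi^2$ with one degree of freedom and noncentrality $2\lambda$. Thus $\sqrt{\Gamma_X}$ has the law of $|\sqrt\lambda+Z/\sqrt2|$, where $Z$ is standard normal. Since $\tilde f$ is even,
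$$\mathbb E\psi(X)=f_T(\sqrt\lambda)-f_T(0).$$

*Bias.* The function $f$ is $2h$-Lipschitz, so $|f_T-f|\le Ch/T$. This proves the bound when $\sqrt\lambda\ge h/2$. For smaller $\lambda$, we use the identity
$$(f*\kappa)''(u)=2\int_{-h}^h\kappa(u-z)\,dz-2h\,[\kappa(u-h)+\kappa(u+h)].\tag{4.2}$$
Since $\int\kappa=1$ and $|\kappa(u)|\le C/(Tu^2)$, it gives $|f_T''(u)-2|\le C/(Th)$ for $|u|\le h/2$. As $f_T'(0)=0$, two integrations yield $|f_T(u)-f_T(0)-u^2|\le Cu^2/(Th)$ on that interval.

*Variance.* By (4.1), $|\tilde f'|\le CAh$. Conditional expectation reduces variance, so
$$\operatorname{Var}\psi(X)\le\operatorname{Var}\tilde f(\sqrt\lambda+Z/\sqrt2)\le CA^2a.$$
Identity (4.2) for $\tilde\kappa$ gives $|\tilde f''|\le CA$ on $[-h/2,h/2]$. Together with the bound on $\tilde f'$, this shows that $|\tilde f'(u)|\le CA|u|$ for all $u$. Hence $z\mapsto\tilde f(\sqrt z)$ is $CA$-Lipschitz.

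We may realize $\Gamma_{k+1}$ as $\Gamma_k$ plus a standard exponential variable, so $|\psi(k+1)-\psi(k)|\le CA$. Therefore $\operatorname{Var}\psi(X)\le CA^2\lambda$ as well. ∎

**Proposition 2.** *There is a continuous data-driven function $\hat S$ with $\sup_\theta\mathbb E_\theta\|\hat S-S_\theta\|_\infty\le C\rho_N$.*

*Proof.* Three cases are immediate.

- If $\min\{d,s\}\ge N$, take $\hat S=0$.
- Otherwise, if $d\ge s$, take $\hat S=S_{\hat\theta_N}$. Use (2.4) and $\mathbb E\|\hat\theta_N-\theta\|_2^2\le1/N$.
- Otherwise, if $Nr\ell\le1$, take the sample average $\bar S$ from Proposition 1.

In the remaining case, $d<s$ and $\rho_N=\sqrt{d/N}+s\sqrt{r/(N\ell)}$. Imagine the sample extended indefinitely, and draw $M\sim\mathrm{Poi}(N/2)$ independently. The label counts $X_j$ among the first $M$ observations are independent $\mathrm{Poi}(N\theta_j/2)$ variables.

Apply Lemma 6 with $a=Nr/2$ and $T^2=\max\{1,\ell/2\}$. Put $\hat m_j=2\psi(X_j)/N$ and
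$$\hat S:=\bar S+\min_{|t|\le3}\sum_j\big[r(w_j-t)^++\hat m_j(t-w_j)^+\big].$$
Since $\sum_j\min\{\theta_j,r\}\le\min\{1,nr\}\le\frac43sr$, Lemma 6 gives
$$\sum_j|\mathbb E\hat m_j-\min\{\theta_j,r\}|\le\frac{Cs}T\sqrt{\frac rN},\qquad\sum_j\operatorname{Var}\hat m_j\le\frac{Ce^{T^2}sr}N.$$
Apply Lemma 3 to the functions $(x,y,t)\mapsto(\hat m_j-\mathbb E\hat m_j)(t-w_j(x,y))^+$. With (2.2) and (2.5), this yields
$$\mathbb E\|\hat S-S_\theta\|_\infty\le C\sqrt{\frac dN}+Cs\sqrt{\frac rN}\Big(\frac1T+e^{T^2/2}\sqrt{\frac ds}\Big).$$
The bracket is at most $C/\sqrt\ell$, because $e^{T^2/2}\le C(s/d)^{1/4}$.

Finally, set $\hat S=0$ when $M>N$, so that only the available observations are used. This event has probability at most $2/N$, and the change adds at most $6/N$ to the expected error. ∎

### 4.2 A matching lower bound

We need two priors for a weight that give almost the same law to its count but differ near the kink. The next construction covers all values of $Nr$ at once.

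**Lemma 7.** *There are absolute constants $c_1>0$ and $K_0\ge1$ with the following property. Let $N'>0$, let $K\ge K_0$ be an integer, and put $\eta=c_1\min\{\sqrt r,(N'K)^{-1/2}\}$. There are random variables $V_0,V_1\ge0$ such that*
$$\mathbb EV_0=\mathbb EV_1\le2r,\qquad\mathbb E(V_i-r)^2\le Cr\eta^2,\qquad\mathbb E(V_1-r)^+-\mathbb E(V_0-r)^+\ge c\sqrt r\,\eta.$$
*Moreover, the mixed Poisson laws $\pi_i=\mathbb E\,\mathrm{Poi}(N'V_i)$ satisfy $\mathrm{TV}(\pi_0,\pi_1)\le e^{-K/2}$.*

*Proof.* Fix a nonzero real even Schwartz function $\zeta$ whose Fourier transform is nonnegative and supported on $\{2\le|t|\le3\}$. Then $\int\zeta=0$. The formula $|u|=\pi^{-1}\int(1-\cos tu)t^{-2}dt$ shows that $\int|u|\zeta(u)\,du<0$.

Let $U_1$ have density proportional to $(1+u^6)^{-1}$. Add a small fixed positive multiple of $\zeta$ to obtain the density of $U_0$. Both variables are symmetric with finite fourth moments. Their characteristic functions agree on $[-1,1]$, and $c_0:=\mathbb EU_1^+-\mathbb EU_0^+>0$. Define
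$$Y_i:=2K\sin\frac{U_i}{2K},\qquad V_i:=(\sqrt r+\eta Y_i)^2.$$
For $k\le K$, the variable $V_i^k$ is a trigonometric polynomial in $U_i$ with frequencies in $[-1,1]$. The first $K$ moments of $V_0$ and $V_1$ therefore agree.

We have $|Y_i|\le|U_i|$, so dominated convergence gives $\mathbb EY_1^+-\mathbb EY_0^+\ge c_0/2$ for $K\ge K_0$. Also
$$V_i-r=2\sqrt r\,\eta Y_i+\eta^2Y_i^2,\qquad0\le(V_i-r)^+-2\sqrt r\,\eta Y_i^+\le\eta^2Y_i^2.$$
Since $\eta\le c_1\sqrt r$, the three displayed claims follow when $c_1$ is small.

For the last claim, let $\lambda_i=N'V_i$, $\beta=2K\eta\sqrt{N'}\le2c_1\sqrt K$ and $a=(\sqrt{N'r}+\beta)^2$. Then $0\le a-\lambda_i\le4\beta\sqrt a$. Thus $(\lambda_i-a)^2/a\le K/e^2$ if $c_1\le1/(8e)$. The Poisson mass functions $p_\lambda$ satisfy
$$\sum_x\frac{p_\lambda(x)p_{\lambda'}(x)}{p_a(x)}=e^{(\lambda-a)(\lambda'-a)/a}.$$
By the Cauchy–Schwarz inequality and expansion of the exponential,
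$$4\,\mathrm{TV}(\pi_0,\pi_1)^2\le\sum_{k>K}\frac{\big(\mathbb E(\lambda_1-a)^k-\mathbb E(\lambda_0-a)^k\big)^2}{k!\,a^k}\le4\sum_{k>K}\frac{(K/e^2)^k}{k!}\le4e^{-K}.\qquad∎$$

**Theorem 3.** *For separated components, $c\rho_N\le R_N\le C\rho_N$ for all $N,d\ge1$, $n\ge4$ and $r\in(0,1/4]$.*

*Proof.* The upper bound follows from Proposition 2 and Lemma 2(ii). We prove the lower bound in three steps.

*Step 1: a family of linear instances.* Let $k\le d$ and $b$ be positive integers with $m:=kb\le s/4$. Split $\{1,\dots,m\}$ into blocks $B_1,\dots,B_k$ of size $b$. For $\tau\in[0,1/k]$, take $\mathcal X=[0,1]^k$, embedded in $\mathbb R^d$ with the $\ell_\infty$ norm, and
$$\varphi(x,\xi)=\frac12\sum_{i=1}^kx_i\Big(\tau-\sum_{j\in B_i}\mathbf 1\{\xi\in\Xi_j\}\Big),\qquad\Phi=\nabla_x\varphi.$$
Assumption 1 holds. A worst-case vector lowers each of the first $m$ weights to $(\theta_j-r)^+$. This is feasible because the other $n-m\ge m$ coordinates can absorb the removed mass. Hence
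$$\nu(x,\theta)=\frac12\sum_ix_i\big(\tau-L_i(\theta)\big),\qquad L_i(\theta):=\sum_{j\in B_i}(\theta_j-r)^+.\tag{4.3}$$
For $\epsilon\in\{0,1\}^k$ and $g>0$, the inequality $G(x,\theta)\ge\nu(x,\theta)-\nu(\epsilon,\theta)$ gives
$$G(x,\theta)\ge\frac g2\sum_i|x_i-\epsilon_i|-\frac12\sum_i\big|L_i(\theta)-\tau-(2\epsilon_i-1)g\big|.\tag{4.4}$$
We take $\epsilon$ uniformly at random and use Assouad's argument. If flipping $\epsilon_i$ changes the law of the data by at most $t$ in TV, then $\mathbb E|\hat x_i-\epsilon_i|\ge(1-t)/2$.

*Step 2: the first term of $\rho_N$.* Take
$$b=1,\qquad k=\min\{d,\lfloor s/4\rfloor\},\qquad\tau=\frac1{4k},\qquad g=\frac18\min\Big\{\frac1k,\frac1{\sqrt{kN}}\Big\}.$$
Put $\theta_i=r+\tau+(2\epsilon_i-1)g$ for $i\le k$, and give the remaining mass to $\theta_n$. Then $\theta_i\ge1/(8k)$ and $\theta_n\ge3/8$.

Flipping one bit gives $\chi^2$ divergence at most $4g^2(8k+8/3)\le1/N$, so (3.1) applies. The second sum in (4.4) vanishes. Therefore
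$$R_N\ge\frac{kg}{12}\ge c\min\Big\{1,\sqrt{\min\{d,s\}/N}\Big\}.$$

*Step 3: the second term.* This term is at most $\min\{1,\sqrt{s/N}\}$. Step 2 therefore suffices when $s/d$ is bounded by an absolute constant. Otherwise take $k=d$ and $b=\lfloor s/(4d)\rfloor$, which we may assume is large. Apply Lemma 7 with $N'=100N$ and $K=\lceil2\log(2b)\rceil$. Note that $K\le C\ell$.

Given $\epsilon$, let $z_j$ for $j\in B_i$ be independent copies of $V_{\epsilon_i}$. Put $z_n=1-m\,\mathbb EV_0\ge1/2$, set the other coordinates to zero, and let $\theta=z/\|z\|_1$. Define $\tau$ and $g$ by
$$\tau-g=b\,\mathbb E(V_0-r)^+,\qquad\tau+g=b\,\mathbb E(V_1-r)^+.$$
Then $0\le\tau\le2br\le1/k$ and $g\ge cb\sqrt r\,\eta$. Since $\|\theta-z\|_1=|\|z\|_1-1|$, the second moment bound in Lemma 7 gives
$$\mathbb E\sum_i\big|L_i(\theta)-\tau-(2\epsilon_i-1)g\big|\le C(\sqrt m+k\sqrt b)\sqrt r\,\eta\le\frac{Ckg}{\sqrt b}.\tag{4.5}$$

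Consider an auxiliary experiment with $M\sim\mathrm{Poi}(N'\|z\|_1)$ observations from $P_\theta$. Given $z$, its label counts are independent $\mathrm{Poi}(N'z_j)$ variables, and they are sufficient. Flipping $\epsilon_i$ changes their law by at most $be^{-K/2}\le1/2$. Every estimate of $\epsilon_i$ in this experiment thus has expected error at least $1/4$.

Since $\|z\|_1\ge1/2$, Chebyshev's inequality gives $\mathbb P(M<N)\le1/8$. Any estimator $\hat x$ can be applied to the first $N$ observations when $M\ge N$. It follows that $\mathbb E|\hat x_i-\epsilon_i|\ge1/8$.

By (4.4) and (4.5), for large $b$,
$$R_N\ge\frac{kg}{16}-\frac{Ckg}{\sqrt b}\ge\frac{kg}{32}\ge cs\min\Big\{r,\sqrt{\frac r{N\ell}}\Big\}.\qquad∎$$

**Remark 3.** When $n\ge1/r$, the second term of $\rho_N$ dominates. Reaching a small expected residual $\varepsilon$ then takes
$$N\asymp\frac1{\varepsilon^2\,r\log(e+1/(rd))}$$
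observations, independently of $n$. In this range, a smaller ambiguity radius makes the problem statistically harder.

## 5 Comparison of data-driven ambiguity sets

We continue with separated components. The radius in [1] is enlarged so that the data-driven set contains the true one. Such a guarantee is compatible with the optimal rate if the set may depend on the instance.

**Corollary 1.** *Let $\alpha\in(0,1)$, take $\hat S$ and $C$ from Proposition 2, and define the compact convex set*
$$\Theta_N^*:=\{p\in\Theta:\ p^\top w(x,y)\le\hat S(x,y)+C\rho_N/\alpha\ \text{ for all }x,y\in\mathcal X\}.$$
*For every $\theta^c$, the following hold together with probability at least $1-\alpha$. The set $\Theta_N^*$ contains $\Theta(\theta^c,r)$, and every $x$-solution of the DRVI over $\Theta_N^*$ satisfies $G(x,\theta^c)\le4C\rho_N/\alpha$.*

*Proof.* By Markov's inequality, $\|\hat S-S_{\theta^c}\|_\infty\le C\rho_N/\alpha$ with probability at least $1-\alpha$. On this event the inclusion holds, and $S_{\theta^c}\le S_{\Theta_N^*}\le S_{\theta^c}+2C\rho_N/\alpha$. Apply Lemma 2(i). ∎

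We compare this with the plug-in set $\Theta(\hat\theta_N,r)$ and the Bayesian set $\Theta(\hat\theta_N,r+\hat\delta_N)$. For separated components, the radius of [1] is
$$\hat\delta_N=z_{1-\alpha/(2n)}\max_j\sqrt{\hat\theta_{N,j}(1-\hat\theta_{N,j})/N},$$
where $z_q$ is the standard normal quantile. The proof below is unchanged if the factor $1-\hat\theta_{N,j}$ is omitted.

**Proposition 3.** *Fix $d$ and $\alpha$, let $r=1/n$, and let $n\to\infty$. For each method below, the worst-case expected residual tends to zero if $N/N_n\to\infty$, and stays bounded away from zero if $N/N_n\to0$.*

| Method | $N_n$ |
|---|---|
| Minimax optimal estimator | $n/\log n$ |
| Plug-in ambiguity set | $n$ |
| Bayesian ambiguity set | $n^2\log n$ |

*Proof.* The first row is Theorem 3. The other upper bounds follow from (2.4) and Lemma 2(i), since $\mathbb E\|\hat\theta_N-\theta\|_{(s)}\le\sqrt{n/N}$ and $z_{1-\alpha/(2n)}\sim\sqrt{2\log n}$.

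For the lower bounds, Theorem 3 lets us assume that $N\to\infty$. Use instance (4.3) with one block $B$ of size $m=\lfloor n/4\rfloor$ and with $\tau=mr/4$. Here $1/8\le mr\le1/4$, and (4.3) is valid for any radius.

*Plug-in set.* Put $\theta_j=r$ on $B$ and the remaining mass on $\theta_n$, so that $L_1(\theta)=0$. If $N\le n/2$, every observed label has frequency at least $2r$. Hence
$$L_1(\hat\theta_N)\ge\frac12\sum_{j\in B}\hat\theta_{N,j}>\tau$$
with probability tending to one. The method then returns $x=1$, whose residual is $\tau/2\ge1/64$.

*Bayesian set.* Put $\theta_j=2r$ on $B$ and the remaining mass on $\theta_n\in[1/2,3/4]$, so that $L_1(\theta)=mr$. With probability tending to one, $\hat\delta_N\ge\delta:=z_{1-\alpha/(2n)}/(3\sqrt N)$. Since $(u-\delta)^+\le u^2/(4\delta)$,
$$\mathbb E\sum_{j\in B}(\hat\theta_{N,j}-\delta)^+\le\frac{1/n+1/N}{4\delta}.$$
This tends to zero when $N=o(n^2\log n)$. With probability tending to one, the method therefore returns $x=0$, whose residual is $3mr/8\ge3/64$. ∎

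## 6 Concluding remarks

The additional statistical cost of the Bayesian DRVI comes from the terms $\min\{\theta_j,r\}$ in its support function. For overlapping components, these terms expose features of the weights that the data barely reveal. On a Gaussian grid they raise the sample complexity from a quantity independent of $n$ to $n^{(1+o(1))n}$. For separated components, they can be estimated in aggregate faster than the weights themselves.

Our results concern the worst case over $\theta^c$, and they count observations rather than computation. They do not exclude smaller average risk under a particular prior. For general overlapping components, the two bounds in Theorem 1 differ by a factor of order at most $\sqrt{\log n}/(\Delta r^2)$, and the exact dependence on $r$ remains open.

## References

[1] W. Ma, Z. Chen and X. Chen, *Bayesian distributionally robust variational inequalities: regularization and quantification*, arXiv:2509.16537.

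[2] H. Sun, A. Shapiro and X. Chen, *Distributionally robust stochastic variational inequalities*, Math. Program., 200 (2023).

[3] S. Zhu and M. Fukushima, *Worst-case conditional value-at-risk with application to robust portfolio management*, Oper. Res., 57 (2009).

[4] V. Gupta, *Near-optimal Bayesian ambiguity sets for distributionally robust optimization*, Management Sci., 65 (2019).

[5] J. Duchi and H. Namkoong, *Learning models with uniform performance via distributionally robust optimization*, Ann. Statist., 49 (2021).

[6] A. Moitra and G. Valiant, *Settling the polynomial learnability of mixtures of Gaussians*, Proc. FOCS, 2010.

[7] G. Valiant and P. Valiant, *The power of linear estimators*, Proc. FOCS, 2011.

[8] J. Jiao, Y. Han and T. Weissman, *Minimax estimation of the $L_1$ distance*, IEEE Trans. Inform. Theory, 64 (2018).

[9] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999).

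[10] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011).

[11] Y. Wu and P. Yang, *Polynomial methods in statistical inference: theory and practice*, Found. Trends Commun. Inf. Theory, 17 (2020).

[12] D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, II*, Ann. Statist., 19 (1991).

[13] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616, version of January 2021.

[14] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[15] M. Bun and J. Thaler, *Dual lower bounds for approximate degree and Markov–Bernstein inequalities*, Inform. and Comput., 243 (2015).
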